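\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\infc}{\mathbin{\mbox{\footnotesize$\square$}}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\boldsymbol{\mathcal K}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\weakly}{\rightharpoonup}
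\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\title{A short convergence proof for the primal-dual\\
backward reflected forward splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

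\begin{abstract}
We give a short proof of the weak and strong convergence theorems of Vu,
Papadimitriou and Vu for their inexact primal-dual backward reflected forward
splitting algorithm. The proof uses no Lyapunov function. The iterates are
closed into a loop through a solution, and one summation by parts yields an
inequality from which both theorems follow. The step size no longer has to
depend on the errors. The consequence for structured minimization problems is
included.
\end{abstract}

\section{Introduction}

A primal-dual splitting method solves a composite monotone inclusion together
with its dual by finding a zero of one monotone operator on a product space.
Brice\~no-Arias and Combettes \cite{BrC} wrote this operator as a maximally
monotone part plus a skew linear part and applied Tseng's method \cite{Tseng}.
Lipschitzian terms and parallel sums were added in \cite{CP}, cocoercive terms
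were handled by forward-backward steps in \cite{Condat,Vu}, and the model of
\cite{BuC} contains terms of both kinds. Vu, Papadimitriou and Vu \cite{VPV}
built instead on the forward-reflected-backward method of Malitsky and Tam
\cite{MT}, and they allowed the single-valued operators to be evaluated
inexactly. Their setting is the following, where $A_0,B_0,Q_0$ stand for the
operators called $A,B,Q$ in \cite{VPV}.

\begin{problem}\label{p:1}
Let $m\geq1$ and let $\HH=\GG_0,\GG_1,\ldots,\GG_m$ be real Hilbert spaces.
For $0\leq i\leq m$, put $T_i=A_i+B_i+Q_i$, where
$A_i\colon\GG_i\to2^{\GG_i}$ is maximally monotone,
$B_i\colon\GG_i\to\GG_i$ is $\beta_i$-cocoercive with $\beta_i>0$, and
$Q_i\colon\GG_i\to\GG_i$ is monotone and $\mu_i$-Lipschitzian with
$\mu_i\geq0$. We are also given $z\in\HH$ and, for $1\leq i\leq m$, a vector
$r_i\in\GG_i$ and a bounded linear operator $L_i\colon\HH\to\GG_i$. The task is
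to solve the primal inclusion
\begin{equation}\label{e:primal}
z\in T_0\overline x+\sum_{i=1}^mL_i^*T_i^{-1}(L_i\overline x-r_i),
\end{equation}
which is assumed to have a solution, and the dual inclusion
\begin{equation}\label{e:dual}
-r_i\in-L_iT_0^{-1}\Big(z-\sum_{j=1}^mL_j^*\overline v_j\Big)
+T_i\overline v_i\qquad(1\leq i\leq m).
\end{equation}
\end{problem}

The main results of \cite{VPV}, Theorems~3.3 and~3.4 there, say that the
iterates converge weakly to solutions of \eqref{e:primal} and \eqref{e:dual},
and that a component converges strongly if the corresponding $T_i$ is uniformly
monotone at its limit.

For exact evaluations, the simplest proofs of weak convergence that we know are
those of Malitsky and Tam \cite[Theorems~2.5 and~5.2]{MT} and of Morin, Banert
and Giselsson \cite[Lemma~3.1 and Theorem~3.1]{MBG}. They introduce a Lyapunov
function with memory, prove that it decreases at each step, and deduce from its
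limit that the distance to every solution converges, as Opial's lemma requires.
The recent analysis in \cite{MR} follows the same plan. To accommodate errors,
\cite{VPV} uses a Lyapunov function with iteration-dependent weights and a
perturbed descent recursion. Strong convergence is obtained there by a separate
computation of residuals.

Our proof needs none of these steps. Up to the errors, the residuals of the
algorithm are the successive differences of an explicit sequence. We sum them
by parts along the loop $\bx,\by_0,\ldots,\by_N,\bx$, where the $\by_n$ are the
iterates and $\bx$ is a solution. A loop has no boundary terms, and its last
edge has the length $\|\by_N-\bx\|$ that we want to bound. The result is one
inequality, \eqref{e:main}, from which every conclusion is read off. Truncating
a trajectory and summing over time is the passivity method of control theory
\cite{DV}; Remark~\ref{r:1}\ref{r:credit} details what is borrowed.

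Section~\ref{s:2} sets up the product space and proves the inequality for
loops. Section~\ref{s:3} proves the two convergence theorems, and
Section~\ref{s:4} specializes them to minimization.

\section{Notation and Background}\label{s:2}

We follow the notation of \cite{BC}. In particular, $\gra T$ is the graph of
$T$, $\zer T=T^{-1}0$, $J_T=(\Id+T)^{-1}$, and $\weakly$ denotes weak
convergence. A \emph{modulus} is an increasing function
$\phi\colon[0,+\infty[\,\to[0,+\infty]$ that vanishes only at $0$.

\begin{definition}
Let $B\colon\HH\to\HH$ and $T\colon\HH\to2^{\HH}$.
\begin{enumerate}
\item $B$ is $\beta$-cocoercive if $\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|^2$ for
all $x,y\in\HH$.
\item $T$ is uniformly monotone at $x\in\dom T$, with modulus $\phi$, if
$\scal{y-x}{v-u}\geq\phi(\|y-x\|)$ for all $u\in Tx$ and $(y,v)\in\gra T$.
\end{enumerate}
\end{definition}

The convergence proofs use only the following textbook facts on maximally
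monotone operators. Their resolvents are single-valued and everywhere defined.
Translations and finite Cartesian products preserve maximal monotonicity, and
so does the addition of an everywhere defined continuous monotone operator
\cite[Corollaries~20.28 and~25.5]{BC}. Finally, if $T$ is maximally monotone,
$u_n\in Tx_n$, $x_n\weakly x$ and $u_n\to0$, then $0\in Tx$
\cite[Proposition~20.38]{BC}.

\begin{notation}\label{n:1}
On the Hilbert direct sum $\KK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$, define,
for $\bx=(x,v_1,\ldots,v_m)$,
\begin{align*}
\bA\bx&=(A_0x-z)\times(A_1v_1+r_1)\times\cdots\times(A_mv_m+r_m),\\
\bB\bx&=(B_0x,B_1v_1,\ldots,B_mv_m),\\
\bS\bx&=(Q_0x,Q_1v_1,\ldots,Q_mv_m)
+\Big(\sum_{i=1}^mL_i^*v_i,-L_1x,\ldots,-L_mx\Big),
\end{align*}
and put
\[
\bM=\bA+\bS+\bB,\qquad\beta'=\min_{0\leq i\leq m}\beta_i,\qquad
\mu=\max_{0\leq i\leq m}\mu_i+\Big(\sum_{i=1}^m\|L_i\|^2\Big)^{1/2}.
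\]
\end{notation}

The next lemma is the usual product space reduction \cite{BrC,CP}. We include
its verification.

\begin{lemma}\label{l:product}
The operators $\bA$ and $\bM$ are maximally monotone, $\bB$ is
$\beta'$-cocoercive, and $\bS$ is monotone and $\mu$-Lipschitzian. The set
$\zer\bM$ is nonempty. If $(x,v_1,\ldots,v_m)$ belongs to it, then $x$ solves
\eqref{e:primal} and $(v_1,\ldots,v_m)$ solves \eqref{e:dual}.
\end{lemma}

\begin{proof}
The claims on $\bA$ and $\bB$ hold componentwise. The first summand of $\bS$ is
monotone and $(\max_i\mu_i)$-Lipschitzian. The second is linear and skew, with
norm at most $(\sum_i\|L_i\|^2)^{1/2}$ by Cauchy--Schwarz. Thus $\bS+\bB$ is
monotone and continuous, and $\bM$ is maximally monotone. The inclusion
$0\in\bM(x,v_1,\ldots,v_m)$ means that
\begin{equation}\label{e:kkt}
z-\sum_{i=1}^mL_i^*v_i\in T_0x\quad\text{and}\quad
L_ix-r_i\in T_iv_i\quad(1\leq i\leq m).
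\end{equation}
Such $v_i$ exist exactly when $x$ solves \eqref{e:primal}, and eliminating $x$
from \eqref{e:kkt} gives \eqref{e:dual}.
\end{proof}

Given $\gamma>0$ and a sequence $\bu=(\bu_n)$ in $\KK$, write
\begin{equation}\label{e:F}
\bF_n(\bu)=\bS\bu_n-\bS\bu_{n-1}+\bB\bu_n-\gamma^{-1}\bu_n.
\end{equation}
We call $(\bu_n)_{n\in\ZZ}$ a \emph{loop at $\bx$} if $\bu_n=\bx$ for all but
finitely many $n$.

\begin{lemma}\label{l:loop}
Let $\beta,\gamma>0$ and put $\delta=\frac1{2\gamma}-\mu-\frac1{4\beta}$. Every
loop $\bu$ at a point $\bx\in\KK$ satisfies
\begin{equation}\label{e:loop}
\sum_{n\in\ZZ}\scal{\bu_n-\bx}{\bF_n(\bu)-\bF_{n-1}(\bu)}
\leq\beta\sum_{n\in\ZZ}\|\bB\bu_n-\bB\bx\|^2
-\delta\sum_{n\in\ZZ}\|\bu_n-\bu_{n+1}\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bs_n=\bu_n-\bu_{n+1}$ and $D=\sum_n\|\bs_n\|^2$. By summation by parts,
the left side is $\sum_n\scal{\bs_n}{\bF_n(\bu)}$. Since $\sum_n\bs_n=0$, this
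equals
\[
\sum_n\scal{\bs_n}{\bS\bu_n-\bS\bu_{n-1}}
+\sum_n\scal{\bs_n}{\bB\bu_n-\bB\bx}
-\gamma^{-1}\sum_n\scal{\bs_n}{\bu_n}.
\]
The first sum is at most $\mu\sum_n\|\bs_n\|\,\|\bs_{n-1}\|\leq\mu D$. The
second is at most $D/(4\beta)+\beta\sum_n\|\bB\bu_n-\bB\bx\|^2$. The third
equals $D/2$, because
$2\scal{\bs_n}{\bu_n}=\|\bs_n\|^2+\|\bu_n\|^2-\|\bu_{n+1}\|^2$.
\end{proof}

\section{Main results}\label{s:3}

We state the algorithm of \cite{VPV} with arbitrary starting points. The
operators $B_{i,n},Q_{i,n}\colon\GG_i\to\GG_i$, $0\leq i\leq m$, are the
approximations of $B_i,Q_i$ used at iteration $n$.

\begin{algorithm}\label{a:1}
Choose $\gamma>0$, $x_0,y_{-1}\in\HH$, and $v_{i,0},w_{i,-1}\in\GG_i$ for
$1\leq i\leq m$. For $n\in\NN$, compute, with $i$ running over $\{1,\ldots,m\}$,
\[
\left\lfloor
\begin{aligned}
y_n&=J_{\gamma A_0}(x_n+\gamma z)\\
w_{i,n}&=J_{\gamma A_i}(v_{i,n}-\gamma r_i)\\
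x_{n+1}&=y_n-\gamma\sum_{j=1}^mL_j^*(2w_{j,n}-w_{j,n-1})
-\gamma(2Q_{0,n}y_n-Q_{0,n}y_{n-1})-\gamma B_{0,n}y_n\\
v_{i,n+1}&=w_{i,n}+\gamma L_i(2y_n-y_{n-1})
-\gamma(2Q_{i,n}w_{i,n}-Q_{i,n}w_{i,n-1})-\gamma B_{i,n}w_{i,n}.
\end{aligned}
\right.
\]
\end{algorithm}

The error model is that of \cite[Condition~3.2]{VPV}, which goes back to
\cite{ABC}.

\begin{condition}\label{c:1}
For each $i\in\{0,\ldots,m\}$, there are a summable sequence
$(\kappa_{i,n})_{n\in\NN}$ in $[0,+\infty[$ and points $c_i,d_i\in\GG_i$ such
that, for all $n\in\NN$, the operators $B_{i,n}-B_i$ and $Q_{i,n}-Q_i$ are
$\kappa_{i,n}$-Lipschitzian and vanish at $c_i$ and at $d_i$, respectively.
\end{condition}

The sequence $\kappa_n=(\sum_{i=0}^m\kappa_{i,n}^2)^{1/2}$ is then summable. In
\cite{VPV} it is assumed that $0<\beta<\beta'$ and
$1-\gamma/(2\beta)-2\gamma\mu-6\gamma\kappa_n-\gamma\kappa_{n+1}
\geq\epsilon>0$. This implies \eqref{e:step} below, so the next two theorems
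contain \cite[Theorems~3.3 and~3.4]{VPV}.

\begin{theorem}\label{t:weak}
Apply Algorithm~\ref{a:1} to Problem~\ref{p:1}. Suppose that
Condition~\ref{c:1} holds and that
\begin{equation}\label{e:step}
\frac{\gamma}{2\beta}+2\gamma\mu<1\quad\text{for some }\beta\in\,]0,\beta'[.
\end{equation}
Then there is
$\overline{\bx}=(\overline x,\overline v_1,\ldots,\overline v_m)\in\zer\bM$
such that the following hold.
\begin{enumerate}
\item\label{t:i}
$\sum_{n\in\NN}\big(\|y_n-y_{n+1}\|^2
+\sum_{i=1}^m\|w_{i,n}-w_{i,n+1}\|^2\big)<+\infty$.
\item\label{t:ii}
$y_n\weakly\overline x$ and $w_{i,n}\weakly\overline v_i$ for $1\leq i\leq m$.
The point $\overline x$ solves \eqref{e:primal}, and
$(\overline v_1,\ldots,\overline v_m)$ solves \eqref{e:dual}.
\item\label{t:iii}
$\sum_{n\in\NN}\big(\|B_0y_n-B_0\overline x\|^2
+\sum_{i=1}^m\|B_iw_{i,n}-B_i\overline v_i\|^2\big)<+\infty$.
\end{enumerate}
\end{theorem}

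\begin{proof}
\emph{Step 1: the residuals.}
Put $\bx_n=(x_n,v_{1,n},\ldots,v_{m,n})$ and
$\by_n=(y_n,w_{1,n},\ldots,w_{m,n})$. Define $\bS_n,\bB_n$ like $\bS,\bB$, with
$Q_{i,n},B_{i,n}$ in place of $Q_i,B_i$. The algorithm reads
\begin{equation}\label{e:iter}
\by_n=J_{\gamma\bA}\bx_n,\qquad
\bx_{n+1}=\by_n-\gamma(2\bS_n\by_n-\bS_n\by_{n-1}+\bB_n\by_n).
\end{equation}
By the first equation, $\bp_n=\gamma^{-1}(\bx_n-\by_n)+\bS\by_n+\bB\by_n$
belongs to $\bM\by_n$. By the second,
\begin{equation}\label{e:res}
\bp_n=\bF_n(\by)-\bF_{n-1}(\by)+\be_n\qquad(n\geq2),
\end{equation}
where
$\be_n=2(\bS-\bS_{n-1})\by_{n-1}-(\bS-\bS_{n-1})\by_{n-2}
+(\bB-\bB_{n-1})\by_{n-1}$.

Fix $\bx\in\zer\bM$. Since $\bA+\bS$ is monotone and $\bB$ is
$\beta'$-cocoercive,
\begin{equation}\label{e:gap}
\sigma_n(\bx):=\scal{\by_n-\bx}{\bp_n}
\geq\scal{\by_n-\bx}{\bB\by_n-\bB\bx}\geq\beta'\|\bB\by_n-\bB\bx\|^2.
\end{equation}
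Put $\rho_n=\max\{1,\|\by_0-\bx\|,\ldots,\|\by_n-\bx\|\}$. The operators
$\bB-\bB_n$ and $\bS-\bS_n$ are $\kappa_n$-Lipschitzian and vanish at
$\bc=(c_0,\ldots,c_m)$ and $\bd=(d_0,\ldots,d_m)$, respectively. Hence
\begin{equation}\label{e:err}
\|\be_n\|\leq\lambda_n\rho_n,\quad\text{where }
\lambda_n=(4+\|\bx-\bc\|+3\|\bx-\bd\|)\,\kappa_{n-1}\text{ is summable.}
\end{equation}

\emph{Step 2: closing the loop.}
By \eqref{e:step}, the constant $\delta$ of Lemma~\ref{l:loop} is positive.
Choose $k\geq1$ with $\sum_{n>k}\lambda_n\leq\delta/2$. For $N>k$, apply the
lemma to the loop
\[
\bu=(\ldots,\bx,\bx,\by_0,\by_1,\ldots,\by_N,\bx,\bx,\ldots),\qquad\bu_0=\by_0.
\]
On the left of \eqref{e:loop}, the terms with $n<0$ or $n>N$ vanish, and those
with $0\leq n\leq k$ do not depend on $N$. For $k<n\leq N$, by \eqref{e:res}
and \eqref{e:err}, the $n$th term is
$\sigma_n(\bx)-\scal{\by_n-\bx}{\be_n}\geq\sigma_n(\bx)-\lambda_n\rho_N^2$.
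Bounding the first sum on the right of \eqref{e:loop} by \eqref{e:gap}, we get
\begin{equation}\label{e:main}
\delta\|\by_N-\bx\|^2+\delta\sum_{n=0}^{N-1}\|\by_n-\by_{n+1}\|^2
+\Big(1-\frac{\beta}{\beta'}\Big)\sum_{n=0}^N\sigma_n(\bx)
\leq C+\frac{\delta}{2}\rho_N^2,
\end{equation}
with $C$ independent of $N$. Whenever $\rho_N>\rho_{N-1}$, we have
$\rho_N=\|\by_N-\bx\|$, and \eqref{e:main} gives $\rho_N^2\leq2C/\delta$. Thus
$(\rho_n)$ and $(\by_n)$ are bounded. Now \eqref{e:err} and \eqref{e:main} give
\begin{equation}\label{e:sums}
\sum_n\|\be_n\|<+\infty,\qquad\sum_n\|\by_n-\by_{n+1}\|^2<+\infty,\qquad
\sum_n\sigma_n(\bx)<+\infty,
\end{equation}
the last for every $\bx\in\zer\bM$. This proves \ref{t:i}. By \eqref{e:gap}, it
also proves \ref{t:iii} for every $\overline{\bx}\in\zer\bM$.

\emph{Step 3: the limit.}
Summing \eqref{e:res} gives
\[
\bq_N:=\gamma^{-1}\by_N+\sum_{n=2}^N\bp_n
=(\bS\by_N-\bS\by_{N-1})+\bB\by_N-\bF_1(\by)+\sum_{n=2}^N\be_n.
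\]
By \eqref{e:sums} and \eqref{e:gap}, $\bS\by_N-\bS\by_{N-1}\to0$ and
$\bB\by_N\to\bB\bx$, so $(\bq_N)$ converges strongly. Taking differences, we
find that $\bp_N\to0$. As $\bM$ is maximally monotone, every weak sequential
cluster point of $(\by_n)$ lies in $\zer\bM$.

Let $\bx'$ and $\bx''$ be two such points. The sequence
$\scal{\bx'-\bx''}{\bp_n}=\sigma_n(\bx'')-\sigma_n(\bx')$ is summable by
\eqref{e:sums}. Since $(\bq_N)$ converges, so does $\scal{\bx'-\bx''}{\by_N}$.
Its limit is both $\scal{\bx'-\bx''}{\bx'}$ and $\scal{\bx'-\bx''}{\bx''}$,
whence $\bx'=\bx''$. The bounded sequence $(\by_n)$ therefore converges weakly
to some $\overline{\bx}\in\zer\bM$, and Lemma~\ref{l:product} gives \ref{t:ii}.
\end{proof}

\begin{theorem}\label{t:strong}
Keep the hypotheses and the notation of Theorem~\ref{t:weak}.
\begin{enumerate}
\item If $T_0$ is uniformly monotone at $\overline x$, then
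$y_n\to\overline x$.
\item If $j\in\{1,\ldots,m\}$ and $T_j$ is uniformly monotone at
$\overline v_j$, then $w_{j,n}\to\overline v_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $w_{0,n}=y_n$ and $\overline v_0=\overline x$. We have
$\bp_n\in\bM\by_n$ and $0\in\bM\overline{\bx}$. The constants $z,r_i$ and the
skew part of $\bS$ drop out of $\scal{\by_n-\overline{\bx}}{\bp_n-0}$, so
\[
\sigma_n(\overline{\bx})
=\sum_{i=0}^m\scal{w_{i,n}-\overline v_i}{a_{i,n}-\overline a_i}
\quad\text{for some }a_{i,n}\in T_iw_{i,n},\ \overline a_i\in T_i\overline v_i.
\]
Each term is nonnegative. If $0\leq j\leq m$ and $T_j$ is uniformly monotone at
$\overline v_j$ with modulus $\phi$, then
$\phi(\|w_{j,n}-\overline v_j\|)\leq\sigma_n(\overline{\bx})\to0$ by
\eqref{e:sums}. Hence $w_{j,n}\to\overline v_j$.
\end{proof}

\begin{remark}\label{r:1}
We comment on the sources and the scope of the argument.
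\begin{enumerate}
\item\label{r:credit}
The three elementary estimates in Lemma~\ref{l:loop} also appear, one iteration
at a time, in \cite{MT,VPV}, and \eqref{e:main} is related to the telescoped
inequality in the proof of \cite[Theorem~2.5]{MT}. The simplification comes
from two choices. Closing the loop removes the cross term that a Lyapunov
function has to carry. Keeping the numbers $\sigma_n(\bx)$ gives
Theorem~\ref{t:weak}\ref{t:iii}, the uniqueness of the cluster point and
Theorem~\ref{t:strong}, without a proof that $\|\by_n-\bx\|$ converges.

The final comparison of $\bx'$ and $\bx''$ is the last line of the usual proof
of Opial's lemma \cite{Opial}, \cite[Lemma~2.47]{BC}. Input-output arguments
have been applied to algorithms before: see \cite{AP} for the optimistic
gradient method with a strongly monotone cocoercive operator, and \cite{MF} for
momentum methods.

\item Condition~\ref{c:1} enters only through the bound
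$\|\be_n\|\leq\lambda_n\rho_n$ with $(\lambda_n)$ summable. The same proof
therefore allows additional absolutely summable errors in the updates of
$x_{n+1}$ and $v_{i,n+1}$.

\item Condition \eqref{e:step} says that $\gamma/(2\beta')+2\gamma\mu<1$. For
the iteration \eqref{e:iter} with general operators $\bA,\bS,\bB$, equality
cannot be allowed, even without errors. On $\RR^2=\mathbb C$, take
$\bA=\bS=-\mathrm i\mu\Id$ and the $\beta'$-cocoercive operator
$\bB=\frac{1-\mathrm i}{2\beta'}\Id$. If $\gamma^{-1}=2\mu+1/(2\beta')$, then
$\by_n=\mathrm i^n$ satisfies $\bF_n(\by)-\bF_{n-1}(\by)=\bM\by_n$, so it is a
nonconvergent orbit. This adds a cocoercive term to an example of Shehu
\cite{Shehu}.
\end{enumerate}
\end{remark}

\section{Application to structured minimization problems}\label{s:4}

We finish by recovering the application in \cite[Section~4]{VPV}, to a pair of
problems studied in \cite{CP,Vu}. Here $\Gamma_0(\HH)$ is the class of proper
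lower semicontinuous convex functions on $\HH$, $\varphi^*$ is the conjugate of
$\varphi$, and $\infc$ is infimal convolution. A function
$\varphi\in\Gamma_0(\HH)$ is uniformly convex at $x\in\dom\varphi$ if, for some
modulus $\phi$, all $y\in\dom\varphi$ and all $t\in\,]0,1[$,
\begin{equation}\label{e:uc}
\varphi(x+t(y-x))+t(1-t)\phi(\|y-x\|)\leq(1-t)\varphi(x)+t\varphi(y).
\end{equation}

\begin{example}\label{ex:1}
Take the spaces and the data $z,r_i,L_i$ of Problem~\ref{p:1}. Let
$f\in\Gamma_0(\HH)$, and let $h\colon\HH\to\RR$ be convex with a
$\beta_0^{-1}$-Lipschitzian gradient. For $1\leq i\leq m$, let
$g_i,\ell_i\in\Gamma_0(\GG_i)$, where $\ell_i$ is $\beta_i$-strongly convex.
The primal and dual problems are to minimize, respectively,
\begin{align*}
\Phi(x)&=f(x)+h(x)-\scal{x}{z}+\sum_{i=1}^m(g_i\infc\ell_i)(L_ix-r_i),\\
\Psi(v_1,\ldots,v_m)&=(f^*\infc h^*)\Big(z-\sum_{i=1}^mL_i^*v_i\Big)
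+\sum_{i=1}^m\big(g_i^*(v_i)+\ell_i^*(v_i)+\scal{v_i}{r_i}\big).
\end{align*}
\end{example}

\begin{corollary}
In Example~\ref{ex:1}, put $A_0=\partial f$, $B_0=\nabla h$, and
$A_i=\partial g_i^*$, $B_i=\nabla\ell_i^*$ for $1\leq i\leq m$. Take all $Q_i$,
$Q_{i,n}$ and $\mu_i$ equal to zero. Suppose that \eqref{e:primal} has a
solution and that Condition~\ref{c:1} and \eqref{e:step} hold. Run
Algorithm~\ref{a:1}, whose resolvents are now $\prox_{\gamma f}$ and
$\prox_{\gamma g_i^*}$. Then $y_n\weakly\overline x$ and
$w_{i,n}\weakly\overline v_i$, where $\overline x$ minimizes $\Phi$ and
$(\overline v_1,\ldots,\overline v_m)$ minimizes $\Psi$. Moreover,
$y_n\to\overline x$ if $f+h$ is uniformly convex at $\overline x$, and
$w_{j,n}\to\overline v_j$ if $g_j^*+\ell_j^*$ is uniformly convex at
$\overline v_j$.
\end{corollary}

\begin{proof}
Each $A_i$ is maximally monotone and each $B_i$ is $\beta_i$-cocoercive
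\cite[Theorems~20.25 and~18.15]{BC}, so Theorem~\ref{t:weak} applies. Put
$\varphi_0=f+h$ and $\varphi_i=g_i^*+\ell_i^*$ for $i\geq1$. Since $h$ and
$\ell_i^*$ are finite everywhere, $T_i=\partial\varphi_i$,
$\varphi_0^*=f^*\infc h^*$ and $\varphi_i^*=g_i\infc\ell_i$
\cite[Theorem~15.3 and Corollary~16.48]{BC}. Adding the Fenchel--Young
inequalities for $\varphi_0,\ldots,\varphi_m$ gives
$\Phi(x)+\Psi(v_1,\ldots,v_m)\geq0$, with equality under \eqref{e:kkt}. Hence
the weak limits are minimizers.

If \eqref{e:uc} holds, $u\in\partial\varphi(x)$ and $v\in\partial\varphi(y)$,
then
\[
\scal{y-x}{u}+(1-t)\phi(\|y-x\|)\leq\varphi(y)-\varphi(x)\leq\scal{y-x}{v}.
\]
Letting $t\downarrow0$ shows that $\partial\varphi$ is uniformly monotone at
$x$. The last assertions now follow from Theorem~\ref{t:strong}.
\end{proof}

\end{document}
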